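\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{definition}{Definition}
\newtheorem*{objective}{Objective}
\newcommand{\VaR}{\mathrm{VaR}}
\newcommand{\CVaR}{\mathrm{CVaR}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Tight Bounds for Risk-Sensitive Agent Compositions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A workflow assembled from AI agents can be viewed as a path in a directed acyclic graph, and its risk as a tail statistic of the largest loss along that path. For independent losses, Shabadi and Alur minimize the value-at-risk at level $\alpha$ up to a slack of $\alpha^2/2$ in the level, in the limit of infinitely many samples. We remove both the slack and the limit. On every graph with $N\ge2$ paths, $\Theta(\alpha\eps^{-2}\log(N/\delta))$ samples per agent are necessary and sufficient for accuracy $\eps$ and confidence $1-\delta$. We then replace independence by a mixing condition on the outputs that agents hand to each other, with no condition on the losses. The resulting algorithm is fully polynomial for fixed mixing time and in-degree, and its exponent is optimal up to a constant. Lastly, for independent nonnegative losses we minimize the conditional value-at-risk within a factor $1+\eps$ in time $2^{O(\sqrt{\alpha/\eps})}$ times a polynomial, and show that this exponent is optimal under Gap-ETH. At $\alpha=1$ this improves the known approximation scheme for the expected bottleneck of a path.
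\end{abstract}

\section{Introduction}
An agentic system usually has many ways to complete a task, each being a chain of agents that pass their outputs forward. When a single unsafe step spoils a run, the loss of a chain is the largest loss of its members, and the designer cares about the upper tail of this maximum. Shabadi and Alur \cite{SA} model the available chains as the paths of an \emph{agent graph}. They ask for the path with the least value-at-risk ($\VaR_\alpha$) or conditional value-at-risk ($\CVaR_\alpha$), given only the ability to run the agents.

Their algorithm, BucketedVaR, splits $\alpha$ among the agents of a path and uses a union bound. Its estimate is valid up to an error $\eps$ in the level after $\widetilde O(|V|^2/\eps^2)$ samples per quantile, where $V$ is the vertex set. Their optimality theorem assumes independent losses. It says that, as the numbers of samples and buckets tend to infinity, the estimate is at most the $(1-\alpha+\alpha^2/2)$-quantile of the loss of an optimal path. They also propose an estimate of $\CVaR_\alpha$, without an optimality theorem. Two small instances show what these guarantees leave open.

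\textbf{Example 1: Independent failures.} Let $\alpha=0.1$. Route $A$ has two agents, each of which independently incurs loss $1$ with probability $0.051$ and loss $0$ otherwise. Route $B$ always incurs loss $0.9$. Since $1-0.949^2<0.1$, route $A$ has value-at-risk $0$. However, $0.051+0.051>0.1$, so with unlimited data BucketedVaR scores $A$ as $1$ and selects $B$.

\textbf{Example 2: A bad handoff.} Change route $A$ so that its first agent ends in a bad state with probability $0.08$, and both agents incur loss $1$ exactly in that event. The value-at-risk is again $0$. The union bound puts the failure probability at $0.16$, and multiplying marginals puts it at $0.1536$. Both methods therefore select $B$.

We make three contributions, each consisting of an algorithm (Section~\ref{sec:alg}) and a lower bound (Section~\ref{sec:low}).
\begin{enumerate}
\item For independent losses, we replace the asymptotic slack $\alpha^2/2$ by any $\eps>0$. The number of samples per agent is optimal up to an absolute constant on \emph{every} graph (Theorems~\ref{ind} and~\ref{indlow}).
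\item We obtain the same guarantee for dependent losses whenever the outputs of the agents mix, and we determine the exponent of the number of agent calls up to a constant (Theorems~\ref{mix} and~\ref{mixlow}).
\item We give an efficient approximation scheme for $\CVaR_\alpha$, with a matching conditional lower bound, and extend it to sampled and dependent losses (Theorems~\ref{cvar}, \ref{cvarsample} and~\ref{cvarlow}).
\end{enumerate}

\subsection{Related work}
Chance-constrained bottleneck problems with \emph{known} independent distributions are classical \cite{IN,SKW}. So is the reduction of the most reliable path to a shortest path; Chang and Amir \cite{CA} recall it and show that a hidden state makes the problem NP-hard. We claim no novelty for the threshold search in Theorem~\ref{ind}. Its analysis uses Hoeffding's averaging argument \cite{Hoe}, and products of empirical distributions are studied more generally in \cite{GHTZ}. The main new point in the independent case is that the resulting rate is optimal graph by graph. In adversarial online learning, Fan et al.\ \cite{Fan} prove regret lower bounds in terms of the logarithm of the number of paths. These are tight on specially constructed graphs and lose a logarithmic factor in general.

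Planning over a finite window of the past is an established idea for partially observed systems \cite{KY,GMR}, and we borrow it. Those works derive filter stability from informative observations or from joint conditions on transitions and observations. Forgetting under conditioning on survival has also been studied, under conditions on the conditioned process \cite{CV}. We need a bound that holds for all loss functions and thresholds at once, from mixing of the unconditioned outputs alone.

At $\alpha=1$, our $\CVaR$ objective is the expected maximum of independent variables. The closest result we know is due to Liu \cite[Corollary 4.16]{Liu}, who minimizes it, and more generally expected top-$k$ sums, over paths and other families. His scheme takes time in which the number of edges is raised to a polynomial in $1/\eps$. Efficient schemes are known for \emph{maximizing} the expected maximum under a cardinality constraint \cite{SS}. Our scheme combines two known devices: enumerating linearizations of a concave objective, as in low-rank concave minimization \cite{GR}, and the adaptive partitions of Birman and Solomjak \cite{BS}.

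\section{Agent Graphs and Risk Certificates}
We use the model of \cite{SA}, with parallel edges permitted.

\begin{definition}[Agent graph]
An agent graph is a directed acyclic graph $(V,E)$ with source $s$ and terminal $t$, in which every vertex and edge lies on an $s$--$t$ path. Each vertex $v$ has a standard Borel space $X_v$. Each edge $e=(u,v)$ has an agent, which is a Markov kernel taking an input in $X_u$ to a trace and an output in $X_v$, and a real loss function of the trace. An initial distribution on $X_s$ is given.
\end{definition}

Write $\cP$ for the set of $s$--$t$ paths, $m$ for their maximum length, and $\Delta\ge2$ for a bound on the in-degree. A \emph{rollout} of a path draws an initial input and feeds each output to the next agent. A \emph{call} is one execution of one agent. Let $L_p$ be the largest loss in a rollout of $p$, and let $F_p$ be its CDF. The risk measures are
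\[
\VaR_\alpha[L_p]=\inf\{x:F_p(x)\ge1-\alpha\},\qquad
\CVaR_\alpha[L_p]=\frac1\alpha\int_0^\alpha\VaR_\gamma[L_p]\,d\gamma .
\]
We have $\VaR_\gamma[L_p]>x$ exactly when $1-F_p(x)>\gamma$. For nonnegative losses, Fubini's theorem therefore gives
\begin{equation}\label{eq:layer}
\CVaR_\alpha[L_p]=\int_0^\infty\min\Big\{1,\frac{1-F_p(x)}\alpha\Big\}\,dx .
\end{equation}

Quantiles can jump, so we follow \cite{SA} in measuring the error of a value-at-risk through its level.

\begin{objective}[$\eps$-certificate]
Given $0<\eps<\min\{\alpha,1-\alpha\}$, find a path $p$ and a number $q$ with
\[
\VaR_{\alpha+\eps}[L_p]\;\le\;q\;\le\;\min_{p'\in\cP}\VaR_{\alpha-\eps}[L_{p'}].
\]
\end{objective}

We work under either of two assumptions. Losses are \emph{independent} if each edge has a CDF $F_e$ such that, along every path, the losses are independent with these CDFs. A sample from $F_e$ then costs at most $m$ calls, using a fresh rollout of a fixed prefix ending in $e$.

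\begin{definition}[Mixing]
An agent graph is $b$-mixing if, for any $b$ consecutive edges and any two inputs to the first of them, the two resulting laws of the output of the last are within total variation distance $1/4$.
\end{definition}

Mixing does not restrict the losses, which may depend on both the input and the output of an agent. Example~2 can be realized with $b=1$. If each output is a uniformly bounded vector plus independent Gaussian noise of a fixed nonsingular covariance, then $b$ is bounded independently of the graph. Neither of our two assumptions implies the other.

\section{Finding a path of least risk}\label{sec:alg}
Our algorithms estimate $F_p$ by a product $\widehat F_p(x)=\prod_{a\in p}\phi_a(x)$ over the arcs of an acyclic graph. Each factor $\phi_a$ is a right-continuous step function with values in $[0,1]$ that jumps only at observed losses. It equals $0$ below all observed losses and $1$ from the largest one on.

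\begin{quote}
\textbf{Algorithm ProductVaR.} For a threshold $x$, one pass in topological order computes $\max_p\widehat F_p(x)$. Return the least observed loss $q$ at which this maximum is at least $1-\alpha$, together with a maximizing path.
\end{quote}

For independent losses, the arcs are the edges of the agent graph, and $\phi_e$ is the empirical CDF of $n$ samples from $F_e$. All samples are drawn independently.

\begin{theorem}\label{ind}
Suppose the losses are independent and $n\ge4\alpha\eps^{-2}\ln(2|\cP|/\delta)$. Then ProductVaR returns an $\eps$-certificate with probability at least $1-\delta$. After sampling, it can be run in $O(n|E|\log(n|E|))$ arithmetic operations.
\end{theorem}
\begin{proof}[Proof sketch]
The product estimate of a path concentrates at least as well as $n$ rollouts of that path. Only one threshold per path, and one more for the best path, has to be controlled. Appendix~\ref{app:ind} has the full argument.
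\end{proof}

Without parallel edges we have $|\cP|\le2^{|V|}$. The leading factor $|V|^2$ in the sample size of \cite{SA} thus drops to at most $\alpha|V|$, while the conclusion now covers optimality as well as validity.

For dependent losses, the chain rule writes $F_p(x)$ as a product of conditional probabilities, each depending on an entire prefix. We estimate them from a short piece of that prefix. Let $j=\lceil16\ln(6m/\eps)\rceil$ and $k=jb$. The $i$-th \emph{window} of a path $(e_1,e_2,\dots)$ is $(e_{\max\{1,i-2k\}},\dots,e_i)$. Extending backwards from the last edge shows that the set $\cW$ of windows has size at most $|E|\Delta^{2k}$.

The windows are the arcs of an acyclic \emph{window graph}. A vertex of this graph records the last $\min\{i,2k\}$ edges of a prefix of length $i$, and all vertices ending at $t$ are merged. Its source-to-terminal paths correspond bijectively to $\cP$.

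\begin{quote}
\textbf{Window factors.} For each $W\in\cW$, fix any path from $s$ to the start of $W$. Roll out this path followed by $W$, independently, $n=\lceil8m^2\eps^{-2}\ln(4|\cW|/\delta)\rceil$ times. Let $\widehat A_W(x)$ be the fraction of rollouts in which the $k$ edges before the last edge (all earlier edges, if there are fewer) have loss at most $x$. Let $\widehat B_W(x)$ be the fraction in which these edges and the last edge all have loss at most $x$. Set $\phi_W=\widehat B_W/\widehat A_W$, with $0/0=0$.
\end{quote}

\begin{theorem}\label{mix}
Suppose the agent graph is $b$-mixing and $0<\eps<1/2$. With probability at least $1-\delta$, the window factors satisfy
\begin{equation}\label{eq:unif}
|\widehat F_p(x)-F_p(x)|\le\eps\qquad\text{for all }p\in\cP\text{ and }x\in\mathbb R .
\end{equation}
On this event ProductVaR returns an $\eps$-certificate for every $\alpha\in(\eps,1-\eps)$. The number of calls is at most $|E|\,(m/\eps)^{O(b\log\Delta)}\ln(2|E|/\delta)$, and the running time is polynomial in this bound.
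\end{theorem}
\begin{proof}[Proof sketch]
The first half of a window forgets which prefix was used. The second half forgets whether earlier losses stayed below $x$. This is the delicate part, since conditioning on small losses can destroy mixing. We show that a perturbation of the input law either loses mass to the conditioning or keeps enough mass to mix, and shrinks in both cases. Details are in Appendix~\ref{app:mix}.
\end{proof}

The conditional value-at-risk is harder, because one path must do well at all thresholds together. Averaging the optimal values-at-risk over levels does not achieve this, as different levels may favor different paths. We instead fix a cutoff $\tau$ and a weight function $w$, and compute a shortest path for the lengths $\int_\tau^\infty w(x)\ln(1/F_e(x))\,dx$. A short list of pairs $(\tau,w)$ turns out to suffice.

\begin{theorem}\label{cvar}
Let $\alpha,\eps\in(0,1]$, and let the losses be independent and nonnegative, with explicitly given finite distributions. Assume all data are rational, with total bit length $I$. A path $p$ with
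\[
\CVaR_\alpha[L_p]\le(1+\eps)\min_{p'\in\cP}\CVaR_\alpha[L_{p'}]
\]
can be found deterministically in time $2^{O(\sqrt{\alpha/\eps})}\,I^{O(1)}$.
\end{theorem}
\begin{proof}[Proof sketch]
The lengths come from a tangent to the concave function $h\mapsto1-e^{-h}$. The tangent is exact when $w$ is the CDF of an optimal path, and its error is quadratic in the error of $\sqrt w$. Monotonicity lets us guess $\sqrt w$ to $L^2$ accuracy $O(\alpha/d)$, after scaling, among $2^{O(d)}$ candidates. The relative error is then $O(\alpha/d^2)$. Appendix~\ref{app:cvar} gives the proof.
\end{proof}

\begin{theorem}\label{cvarsample}
Let the losses lie in $[0,1]$, and let $\alpha,\eps\in(0,1]$. With probability at least $1-\delta$, a path whose $\CVaR_\alpha$ is within $\eps$ of the minimum can be found
\begin{enumerate}
\item[(a)] from $\lceil64\alpha^{-1}\eps^{-2}\ln(3|\cP|/\delta)\rceil$ samples per agent, if the losses are independent;
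\item[(b)] from the window factors of accuracy $\alpha\eps/100$, if the agent graph is $b$-mixing.
\end{enumerate}
The number of operations is $2^{O(\sqrt{\alpha/\eps})}$ times a polynomial in the total number of samples.
\end{theorem}
\begin{proof}[Proof sketch]
We apply the same scheme to the estimated factors. The window estimates need not be monotone, but only the true CDF has to be guessed. The proof is in Appendix~\ref{app:cvar}.
\end{proof}

\section{Tightness of the guarantees}\label{sec:low}
We assess the algorithms through lower bounds, all proved in Appendix~\ref{app:low}. Below, $c>0$ denotes an absolute constant.

\begin{theorem}\label{indlow}
Fix any graph with $|\cP|\ge2$, and let $\delta\le1/8$. Consider an algorithm that draws at most $n$ samples per agent and succeeds with probability at least $1-\delta$ for all independent $\{0,1\}$-valued losses.
\begin{enumerate}
\item[(a)] If it finds an $\eps$-certificate, where $\alpha\le1/2$ and $\eps\le\alpha/2$, then $n\ge c\,\alpha\eps^{-2}\ln(|\cP|/\delta)$.
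\item[(b)] If it minimizes $\CVaR_\alpha$ to within $\eps\le1/2$, then $n\ge c\,\alpha^{-1}\eps^{-2}\ln(|\cP|/\delta)$.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof sketch]
We spread risk over the edges so that all paths tie, and then make a uniformly random path slightly safer. A counting argument shows that any one answer is acceptable for at most $|\cP|^{3/4}$ of the choices.
\end{proof}

\begin{theorem}\label{mixlow}
Let $\alpha\le1/2$, $\eps\le\alpha/4$, $b\ge1$ and $\Delta\ge2$. For arbitrarily large $m$, there is a graph with path length $m$, in-degree at most $\Delta$ and at most $m\Delta$ edges, with the following property. Any algorithm that finds an $\eps$-certificate with probability at least $1/2$ for all $b$-mixing agents on it makes at least $\frac14(m/\eps)^{c\,b\ln\Delta}-1$ calls in the worst case. This holds even if it may call agents on inputs of its choice.
\end{theorem}
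\begin{proof}[Proof sketch]
Mixing still lets a record of $\Theta(b\log(m/\eps))$ past choices survive often enough to affect the risk. The loss compares this record with a hidden word.
\end{proof}

The Gap Exponential Time Hypothesis (Gap-ETH) \cite{Din,MR} asserts that there are constants $c_0,C_0,\gamma>0$ for which no $O(2^{c_0n})$-time algorithm solves the following problem. Given a 3-CNF formula with $n$ variables and at most $C_0n$ clauses, distinguish the case where it is satisfiable from the case where every assignment violates at least a $\gamma$ fraction of the clauses.

\begin{theorem}\label{cvarlow}
Fix any rational $\alpha\in(0,1]$. The problem of Theorem~\ref{cvar} has no algorithm polynomial in $I$ and $1/\eps$ unless $\mathrm P=\mathrm{NP}$. Under Gap-ETH it has no algorithm with running time $2^{c\sqrt{\alpha/\eps}}I^{O(1)}$.
\end{theorem}
\begin{proof}[Proof sketch]
We build an instance in which paths are the cuts of a given graph and $\CVaR_\alpha$ is an affine function of the cut size.
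\end{proof}

\section{Limitations}
The constant in the exponent of Theorem~\ref{mix} is large, and the algorithm needs an upper bound on $b$. Mixing may fail for agents that carry a growing context, and Theorem~\ref{mixlow} shows that no efficient black-box method covers all agent graphs. Theorem~\ref{indlow} bounds the largest number of samples taken from an agent, so an adaptive method may use fewer samples in total on some graphs. Theorem~\ref{cvarlow} is conditional. We report no experiments.

\section{Conclusion and future directions}
Both tail risk measures of an agent composition can be optimized to any accuracy, under independence or under mixing. The costs are governed by $\log|\cP|$ for sampling, $b\log\Delta$ for dependence, and $\sqrt{\alpha/\eps}$ for the conditional value-at-risk. Natural next steps are to choose the window length from data and to find the optimal total number of adaptive samples for each graph.

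\appendix
\section{Proofs of the guarantees of the algorithms}

\subsection{Independent losses}\label{app:ind}
\begin{lemma}\label{conc}
Fix a path $p$ and a set $H$ of the form $(-\infty,x]$ or $(-\infty,x)$. Let $T=\Pr[L_p\notin H]$. Let $1-\widehat T$ be the product, over $e\in p$, of the fraction of the samples of $e$ that lie in $H$. For $0\le a<a'\le1$, put $\beta=\exp(-n(a'-a)^2/(2a'))$. If $T\le a$, then $\Pr[\widehat T\ge a']\le\beta$. If $T\ge a'$, then $\Pr[\widehat T\le a]\le\beta$.
\end{lemma}
\begin{proof}
Permute the samples of each edge uniformly and independently. Let $Z$ be the fraction of indices $i$ for which some edge of $p$ has its $i$-th sample outside $H$. Then $nZ\sim\mathrm{Bin}(n,T)$, and the expectation of $Z$ given the unpermuted samples is $\widehat T$. By Jensen's inequality, $\E e^{\lambda\widehat T}\le\E e^{\lambda Z}$ for all real $\lambda$.

The binomial Chernoff bounds therefore apply to $\widehat T$. They bound the two probabilities by $e^{-n\,\mathrm{kl}(a'\|a)}$ and $e^{-n\,\mathrm{kl}(a\|a')}$, where $\mathrm{kl}$ is the Bernoulli relative entropy. Finally, $\mathrm{kl}(y\|z)=\int_y^z\frac{v-y}{v(1-v)}\,dv\ge\frac{(y-z)^2}{2\max\{y,z\}}$.
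\end{proof}

\begin{proof}[Proof of Theorem~\ref{ind}]
For each path let $v_p=\VaR_{\alpha+\eps}[L_p]$, so that $\Pr[L_p\ge v_p]\ge\alpha+\eps$. Apply Lemma~\ref{conc} with $H=(-\infty,v_p)$. Except with probability $e^{-n\eps^2/(4\alpha)}\le\delta/(2|\cP|)$,
\begin{equation}\label{eq:valid}
\widehat F_p(x)<1-\alpha\qquad\text{for all }x<v_p .
\end{equation}
Let $p^*$ attain $q^*=\min_p\VaR_{\alpha-\eps}[L_p]$. Then $\Pr[L_{p^*}>q^*]\le\alpha-\eps$. By the same lemma, except with probability $\delta/(2|\cP|)$,
\begin{equation}\label{eq:opt}
\widehat F_{p^*}(q^*)\ge1-\alpha .
\end{equation}
These $|\cP|+1$ statements hold together with probability at least $1-\delta$. By \eqref{eq:valid}, the output $(p,q)$ satisfies $q\ge v_p$. By \eqref{eq:opt}, some observed loss is at most $q^*$, and the largest such loss passes the test of the algorithm. Hence $q\le q^*$.

The factors are nondecreasing, so we may sort the $n|E|$ observations and bisect. Each test costs $O(n|E|)$ operations.
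\end{proof}

\subsection{Mixing agents}\label{app:mix}
For a signed measure $\nu$, let $\|\nu\|$ be the total mass of $|\nu|$. We use Dobrushin's standard contraction: if any two rows of a Markov kernel $P$ are within total variation distance $1/4$, then $\|\nu P\|\le\|\nu\|/4$ for every $\nu$ of total mass zero.

\begin{lemma}\label{forget}
Let $P_1,\dots,P_j$ be composable Markov kernels with this property. Let $0\le K_i\le P_i$ be kernels, and put $K=K_1\cdots K_j$. If $\mu$ is a probability measure and $0\le\lambda\le\mu$, then
\[
\inf_{c\in\mathbb R}\|\lambda K-c\,\mu K\|\le(7/8)^{j/2}.
\]
\end{lemma}
\begin{proof}
Write $\mu_i=\mu K_1\cdots K_i$ and $\lambda_i=\lambda K_1\cdots K_i$. If $\|\mu_j\|\le(3/4)^{j/2}$, take $c=0$. Otherwise every $\mu_i$ is nonzero, and at least $j/2$ indices satisfy $\|\mu_i\|\ge\frac34\|\mu_{i-1}\|$. Call these indices good.

Let $D_i=\inf_c\|\lambda_i-c\mu_i\|$. Clearly $D_0\le1$ and $D_i\le D_{i-1}$. It suffices to show that $D_i\le\frac78D_{i-1}$ for good $i$.

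Take any $\nu=\lambda_{i-1}-c\mu_{i-1}$, and let $\sigma$ be its total mass, so $|\sigma|\le\|\nu\|$. Put $\bar\mu=\mu_{i-1}/\|\mu_{i-1}\|$, $R=P_i-K_i$ and $\kappa=\|\,|\nu|R\,\|$. Goodness means $\|\bar\mu R\|\le1/4$. The measure $\nu-\sigma\bar\mu$ has mass zero and norm at most $2\|\nu\|$. Consequently
\begin{align*}
\|\nu K_i\|&\le\|\,|\nu|K_i\|=\|\nu\|-\kappa,\\
\|(\nu-\sigma\bar\mu)K_i\|&\le\|(\nu-\sigma\bar\mu)P_i\|+\|\nu R\|+|\sigma|\,\|\bar\mu R\|\le\tfrac34\|\nu\|+\kappa .
\end{align*}
Both measures on the left have the form $\lambda_i-c'\mu_i$. Averaging the two bounds gives $D_i\le\frac78\|\nu\|$. Now take the infimum over $c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{mix}]
Let $\eta=\eps/(4m)$. Each of $\widehat A_W$ and $\widehat B_W$ is the empirical CDF of a maximum of losses, or is identically $1$. By the DKW inequality \cite{Mas}, an empirical CDF is uniformly within $\eta$ of its mean except with probability $2e^{-2n\eta^2}$. By the choice of $n$, this holds for all $2|\cW|$ functions with probability at least $1-\delta$. We work on that event.

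Fix $x$ and a path $p=(e_1,\dots,e_l)$. Say that a position \emph{passes} if its loss is at most $x$. For a rollout of $p$ define
\begin{align*}
S_i&=\Pr[\text{positions }1,\dots,i\text{ pass}],\\
A_i&=\Pr[\text{positions }\max\{1,i-k\},\dots,i-1\text{ pass}],\\
B_i&=\Pr[\text{positions }\max\{1,i-k\},\dots,i\text{ pass}].
\end{align*}
Thus $S_0=1$, $S_l=F_p(x)$ and $S_{i-1}\le A_i$. Let $W$ be the $i$-th window and $\phi_i=\phi_W(x)$.

If $i\le2k+1$, the rollouts used for $W$ are rollouts of a prefix of $p$. Otherwise they share with $p$ the $jb$ edges before $e_{i-k}$, so the two laws of the input to $e_{i-k}$ are within total variation distance $4^{-j}$. In both cases $\widehat A_W(x)$ and $\widehat B_W(x)$ are within $\eta+4^{-j}$ of $A_i$ and $B_i$. Since $\widehat B_W(x)=\phi_i\widehat A_W(x)$ and $0\le\phi_i\le1$,
\begin{equation}\label{eq:local}
|B_i-\phi_iA_i|\le2\eta+2\cdot4^{-j}.
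\end{equation}

Suppose $A_i>0$, and let $r=B_i/A_i$. We claim that
\begin{equation}\label{eq:past}
|S_i-rS_{i-1}|\le(7/8)^{j/2}.
\end{equation}
For $i\le k+1$ the left side is zero. For larger $i$, let $\mu$ be the law of the input to $e_{i-k}$. Let $\lambda\le\mu$ be the part of this law on which all earlier positions pass. Cut $e_{i-k},\dots,e_{i-1}$ into $j$ blocks of $b$ edges. Let $P_h$ be the input-output kernel of block $h$, and let $K_h$ be its restriction to the event that the whole block passes. Put
\[
\psi(y)=\Pr[e_i\text{ passes on input }y]-r .
\]
Then $|\psi|\le1$, $\mu K\psi=B_i-rA_i=0$ and $\lambda K\psi=S_i-rS_{i-1}$. So $|S_i-rS_{i-1}|\le\|\lambda K-c\mu K\|$ for every $c$, and Lemma~\ref{forget} proves \eqref{eq:past}.

We also have $|r-\phi_i|S_{i-1}\le|B_i-\phi_iA_i|$, and $4^{-j}\le(7/8)^{j/2}\le e^{-j/16}\le\eps/(6m)$. Thus \eqref{eq:local} and \eqref{eq:past} give
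\[
|S_i-\phi_iS_{i-1}|\le3\cdot\frac{\eps}{6m}+2\eta=\frac\eps m .
\]
This also holds if $A_i=0$, because then $S_{i-1}=S_i=0$. As $\phi_i\in[0,1]$, induction yields $|S_i-\phi_1\cdots\phi_i|\le i\eps/m$. This proves \eqref{eq:unif}.

Inequality \eqref{eq:unif} implies \eqref{eq:valid} and \eqref{eq:opt}. The deduction of the certificate from these did not use monotonicity of the factors. The number of calls is at most $nm|\cW|$, which has the stated form because $|\cW|\le|E|\Delta^{2jb}$ and $j=O(\log(m/\eps))$. Testing every observed loss in turn takes polynomial time.
\end{proof}

\subsection{Conditional value-at-risk}\label{app:cvar}
The next lemma adapts the partitioning method of \cite{BS} to the half-line.

\begin{lemma}\label{net}
There is an absolute constant $C$ with the following property. For each integer $d\ge2$, one can list in time $2^{O(d)}$ a family $\cG_d$ of functions $[0,\infty)\to[0,1]$ such that every nonincreasing $u$ with $0\le u(x)\le\min\{1,1/x\}$ has some $g\in\cG_d$ with
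\[
g\ge u\qquad\text{and}\qquad\int_0^\infty(g-u)^2\le C/d^2 .
\]
Each $g$ is a rational step function with $O(d)$ pieces on $[0,d^2)$, and equals $1/x$ afterwards.
\end{lemma}
\begin{proof}
For $J=[a,a')$ let $o(J)=u(a)-u(a')$. Starting from $[0,d^2)$, bisect every interval with $|J|\,o(J)^2>d^{-3}$. The process stops because $o(J)\le1$.

A bisected interval of length $\ell$ has $o(J)>\theta:=(d^3\ell)^{-1/2}$. Intervals of equal length are disjoint, so there are at most $1/\theta=d(d\ell)^{1/2}$ bisected intervals of this length. Also, for any $y>0$, at most $1+y/\ell$ of them start before $y$, and at most $u(y)/\theta\le1/(y\theta)$ start at or after $y$. Choosing $y=\sqrt{\ell/\theta}$ bounds their number by $1+2d(d\ell)^{-1/4}$.

Sum the first bound over the lengths $\ell\le1/d$, and the second over the $O(\log d)$ lengths in $(1/d,d^2]$. The geometric series show that the final partition has at most $C_1d$ intervals, for an absolute integer $C_1$.

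On a final interval $J=[a,a')$, set $g=(\lceil d\,u(a)^{1/3}\rceil/d)^3$. Set $g(x)=1/x$ for $x\ge d^2$. Then $u\le g\le1$. For $x\in J$,
\[
g(x)-u(x)\le o(J)+\frac{6u(a)^{2/3}}d+\frac6{d^3}\le7o(J)+\frac{6u(x)^{2/3}}d+\frac{12}{d^3}.
\]
The second step uses $u(a)^{2/3}\le u(x)^{2/3}+o(J)^{2/3}$ and $o(J)^{2/3}/d\le o(J)+d^{-3}$. We have $\sum_J|J|\,o(J)^2\le C_1d^{-2}$, $\int_0^\infty u^{4/3}\le4$ and $\int_{d^2}^\infty x^{-2}\,dx=d^{-2}$. Squaring and integrating gives $\int(g-u)^2=O(d^{-2})$.

The function $g$ is determined by a binary tree with at most $C_1d$ leaves and a nonincreasing labeling of the leaves by $\{0,\dots,d\}$. There are at most $4^{C_1d}\,2^{C_1d+d}$ such pairs. Let $\cG_d$ contain the functions of all of them.
\end{proof}

For $w,F\in[0,1]$ define $\Lambda(w,F)=(1-w+w\ln w)+w\ln(1/F)$, with $0\cdot\infty=0$. Both summands are nonnegative. We will use
\begin{equation}\label{eq:tan}
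\Lambda(w,F)\ge1-F,\qquad\text{and}\qquad\Lambda(w,F)\le1-F+4(\sqrt F-\sqrt w)^2\ \text{ if }w\le F .
\end{equation}
For $w,F>0$, the inequalities $1-1/z\le\ln z\le z-1$ at $z=w/F$ give $0\le\Lambda-(1-F)\le(F-w)^2/F$. If $w\le F$, the last quantity is at most $4(\sqrt F-\sqrt w)^2$. The cases $w=0$ and $F=0$ are immediate.

\begin{proof}[Proof of Theorem~\ref{cvar}]
Let $p^*$ be an optimal path with value $\OPT$, and let $B$ be the largest atom. Suppose first that we know a positive $U\ge\OPT$. For each $\tau$ that is zero or an atom, and each $g\in\cG_d$, put $w(x)=(1-\alpha g(x/U))^2$ and minimize
\begin{equation}\label{eq:sur}
\Phi(p)=\tau+\frac1\alpha\int_\tau^B\Lambda(w(x),F_p(x))\,dx
\end{equation}
over paths. Since $F_p=\prod_{e\in p}F_e$, the function $\Phi$ is a nonnegative constant plus a sum of edge lengths in $[0,\infty]$. So this is a shortest path problem. Among all paths found, return one of least $\CVaR_\alpha$, evaluated by \eqref{eq:layer}.

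By \eqref{eq:layer} and \eqref{eq:tan}, $\CVaR_\alpha[L_p]\le\Phi(p)$ for all $p$, $\tau$ and $g$. It is therefore enough to bound $\Phi(p^*)$ for one pair $(\tau,g)$. Let $\tau^*=\min\{x\ge0:1-F_{p^*}(x)\le\alpha\}$, which is zero or an atom. Then
\[
\OPT=\tau^*+\frac1\alpha\int_{\tau^*}^B(1-F_{p^*}(x))\,dx .
\]
Define the nonincreasing function
\[
u(y)=\min\Big\{1,\frac{1-\sqrt{F_{p^*}(Uy)}}\alpha\Big\}.
\]
Since $1-\sqrt F\le1-F$, formula \eqref{eq:layer} gives $\int u\le\OPT/U\le1$, and hence $u(y)\le1/y$. Take the function $g$ from Lemma~\ref{net}. For $x\ge\tau^*$ we have $\sqrt{F_{p^*}(x)}=1-\alpha u(x/U)$, and so
\begin{equation}\label{eq:sqrt}
\sqrt{F_{p^*}(x)}-\sqrt{w(x)}=\alpha\,\big(g(x/U)-u(x/U)\big)\ge0 .
\end{equation}
For the pair $(\tau^*,g)$, inequality \eqref{eq:tan} now yields
\begin{equation}\label{eq:add}
\Phi(p^*)\le\OPT+4C\alpha U/d^2 .
\end{equation}

It remains to choose $U$ and $d$. If some path has all its losses almost surely zero, return it. Otherwise $2^{-O(I)}\le\E L_{p^*}\le\OPT\le B$. We try the $O(I)$ powers of two covering this range, one of which satisfies $\OPT\le U\le2\,\OPT$. Take $d=O(1+\sqrt{\alpha/\eps})$ with $8C\alpha/d^2\le\eps/3$.

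Each edge length is a sum of elementary integrals, and is $0$, $\infty$, or at least $2^{-\mathrm{poly}(I,d)}$. Polynomially many bits of precision thus suffice to minimize $\Phi$ within a factor $1+\eps/3$. The returned path has value at most $(1+\eps/3)^2\OPT\le(1+\eps)\OPT$, and the total time is $2^{O(d)}I^{O(1)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{cvarsample}]
Let $\widehat C(p)=\int_0^1\min\{1,(1-\widehat F_p(x))/\alpha\}\,dx$.

(a) Fix $p$. For $x\in[0,1]$ let $T=1-F_p(x)$, $\widehat T=1-\widehat F_p(x)$, and
\[
D(x)=|\min\{\widehat T,\alpha\}-\min\{T,\alpha\}|/\alpha .
\]
If $D(x)\ge z>0$, then either $\widehat T\ge T+\alpha z$ with $T+\alpha z\le\alpha$, or $\widehat T\le\min\{T,\alpha\}-\alpha z$. Lemma~\ref{conc} applies to each case with $a'\le\alpha$ and $a'-a=\alpha z$. Hence $\Pr[D(x)\ge z]\le2e^{-n\alpha z^2/2}$, and
\[
\E e^{n\alpha D(x)^2/4}\le1+\int_1^\infty2y^{-2}\,dy=3 .
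\]
By Jensen's inequality, the same bound holds with $\int_0^1D$ in place of $D(x)$. Markov's inequality gives
\[
\Pr\big[\,|\widehat C(p)-\CVaR_\alpha[L_p]|>\eps/4\,\big]\le3e^{-n\alpha\eps^2/64}\le\delta/|\cP| .
\]
Run the scheme of Theorem~\ref{cvar} on the empirical distributions with $U=1$. By \eqref{eq:add}, a value $d=O(1+\sqrt{\alpha/\eps})$ minimizes $\widehat C$ to within $\eps/2$. A union bound over paths finishes the proof.

(b) Assume that \eqref{eq:unif} holds with accuracy $\eta=\alpha\eps/100$. Then $|\widehat C(p)-\CVaR_\alpha[L_p]|\le\eta/\alpha$ for all $p$. Run the scheme on the window graph with $U=B=1$ and two changes. First, let $\tau$ range over a uniform grid in $[0,1]$ with mesh at most $\eps/4$ that includes both endpoints. Second, use the integrand $\Lambda(w',\widehat F_p)$ in \eqref{eq:sur}, where $w'=\max\{w-\eta,0\}$. Minimizing $\Phi$ is still a shortest path problem, and $\widehat C\le\Phi$. Return the candidate with the least $\widehat C$.

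Define $\tau^*$, $u$ and $g$ from the true CDF of $p^*$ as before, and let $\tau$ be the first grid point at or after $\tau^*$. For $x\ge\tau$, equation \eqref{eq:sqrt} gives $w'\le\widehat F_{p^*}$ and $\widehat F_{p^*}^{1/2}-\sqrt{w'}\le\alpha(g-u)+2\sqrt\eta$. By \eqref{eq:tan},
\[
\Lambda(w',\widehat F_{p^*})\le1-F_{p^*}+33\eta+8\alpha^2(g-u)^2 .
\]
The returned path therefore has true value at most $\OPT+\eps/4+34\eta/\alpha+8C\alpha/d^2$. This is less than $\OPT+\eps$ once $8C\alpha/d^2\le\eps/4$.
\end{proof}

\section{Proofs of the lower bounds}\label{app:low}

\subsection{Samples per agent}
Let $N_v$ be the number of $v$--$t$ paths, and let $N=N_s=|\cP|$. For $e=(u,v)$ put $\pi_e=N_v/N_u$ and $\ell_e=\ln(1/\pi_e)$, and extend $\ell$ additively to edge sets. The values $\pi_e$ leaving any vertex other than $t$ sum to $1$. Every path satisfies $\ell(p)=\ln N$ by telescoping. In particular, $\ell(p\setminus p')=\ell(p'\setminus p)$ for any two paths.

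\begin{lemma}\label{count}
For each $p'\in\cP$, at most $N^{3/4}$ paths $p$ satisfy $\ell(p\setminus p')\le\frac18\ln N$.
\end{lemma}
\begin{proof}
Give weight $1$ to the edges of $p'$ and weight $\pi_e^2$ to all other edges. Let $\omega(u)$ be the total weight leaving $u$. If no edge of $p'$ leaves $u$, then $\omega(u)\le1$. If $e\in p'$ leaves $u$, then
\[
\omega(u)\le1+(1-\pi_e)^2\le\pi_e^{-1/2}.
\]
The last step holds because $(1+z^2)^2(1-z)\le(1+z^2)(1+z)(1-z)\le1$ for $z\in[0,1]$.

By backward induction, the sum over paths of the product of their edge weights is at most $\max_p\prod_{u\in p,\,u\ne t}\omega(u)$. Thus
\[
\sum_{p\in\cP}e^{-2\ell(p\setminus p')}\le\prod_{e\in p'}\pi_e^{-1/2}=N^{1/2}.
\]
Each path counted in the lemma contributes at least $N^{-1/4}$ to this sum.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{indlow}]
(a) We use agents with constant outputs whose traces are their losses. We may hand the algorithm all $n$ samples of every agent. Say that an edge has \emph{hazard} $h$ if its loss is $0$ with probability $e^{-h}$ and $1$ otherwise. Hazards add along paths.

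Put $A=-\ln(1-\alpha+\eps)$ and $D=64\eps$. Then $A\ge\alpha/2$ and $A+D\ge\alpha$. If some path has hazard $A$, then an $\eps$-certificate has $q\le0$. Its path must have failure probability at most $\alpha+\eps$, and hence hazard at most
\begin{equation}\label{eq:haz}
-\ln(1-\alpha-\eps)\le A+\frac{2\eps}{1-\alpha-\eps}\le A+\frac D8 .
\end{equation}
A loss with hazard $h$ is a function of a Poisson variable with mean $h$. By data processing, the relative entropy of hazard $h$ with respect to hazard $h'$ is at most $h\ln(h/h')-h+h'\le(h-h')^2/h'$.

In the reference instance, each edge has hazard $(A+D)\ell_e/\ln N$. In instance $p$, the edges of $p$ instead have hazard $A\ell_e/\ln N$. The relative entropy of all the data in instance $p$, with respect to the reference, is at most
\[
n\sum_{e\in p}\frac{\ell_e}{\ln N}\cdot\frac{D^2}{A+D}\le\frac{nD^2}\alpha .
\]
In instance $p$, a path $p'$ has hazard $A+D\,\ell(p'\setminus p)/\ln N$. By \eqref{eq:haz}, a correct output $\hat p$ satisfies $\ell(p\setminus\hat p)\le\frac18\ln N$.

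Choose $p$ uniformly. The last event has probability at least $7/8$ when the data come from instance $p$. By Lemma~\ref{count}, it has probability at most $N^{-1/4}$ when they come from the reference. Data processing and $\mathrm{kl}(y\|z)\ge y\ln(1/z)-\ln2$ give
\begin{equation}\label{eq:fano}
nD^2/\alpha\ge\tfrac7{32}\ln N-\ln2 .
\end{equation}

Next, walk from $s$ to the first vertex with at least two outgoing edges. Every path visits this vertex. Give two of its outgoing edges the hazards $A$ and $A+D$, in one order or the other. Give its other outgoing edges loss $1$, and all remaining edges loss $0$. By \eqref{eq:haz}, the two instances have disjoint sets of correct paths. Their relative entropy is at most $2nD^2/A\le4nD^2/\alpha$.

The Bretagnolle--Huber inequality \cite[Chapter 2]{Tsy} says that the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Since $\delta\le1/8$, we obtain
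\[
4nD^2/\alpha\ge\ln\frac1{4\delta}\ge\max\Big\{\ln2,\ \frac13\ln\frac1\delta\Big\}.
\]
Together with \eqref{eq:fano}, this proves (a).

(b) Use the same instances with $(\alpha/2,\alpha\eps/2)$ in place of $(\alpha,\eps)$. By \eqref{eq:layer}, a path with failure probability $T$ has $\CVaR_\alpha=\min\{1,T/\alpha\}$. In every instance other than the reference, the minimum is therefore $(1-\eps)/2$. A path within $\eps$ of it has $T\le\alpha/2+\alpha\eps/2$. This is the only property of a correct output that (a) used.
\end{proof}

\subsection{Calls to mixing agents}
\begin{proof}[Proof of Theorem~\ref{mixlow}]
Take any integer $j\ge1$ with $4^j\ge\max\{b,1/\eps\}$, and let $M=\lceil16\eps4^j\rceil$. The graph begins with one agent that incurs loss $1$ with probability $\alpha-\eps$ and outputs the empty word. Then come $M$ stages in series. A stage has $jb$ layers of $\Delta$ parallel edges, labeled $1,\dots,\Delta$, followed by one \emph{test} edge.

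An edge in a layer appends its label to its input word, and maps a special symbol $\bot$ to itself. In layers $b,2b,\dots,jb$, the output is then replaced by $\bot$ with probability $3/4$. The test edge of stage $h$ has a hidden word $z_h\in\{1,\dots,\Delta\}^{jb}$. It incurs loss $1$ exactly when its input is neither $\bot$ nor $z_h$, and it always outputs the empty word. All other losses are $0$, and traces consist of the losses.

Any $b$ consecutive edges include an erasing layer or an edge with constant output, so the agent graph is $b$-mixing. Its paths have length $m=1+M(jb+1)$. Hence $m/\eps\le96\,jb\,4^j\le96\cdot64^j$, which gives $j\ge c\ln(m/\eps)$.

A path that spells a word other than $z_h$ in exactly $r$ stages has $F_p(0)=(1-\alpha+\eps)(1-4^{-j})^r$. The path with $r=0$ forces every certificate to have $q\le0$. If $r\ge M/2$, then
\[
F_p(0)\le(1-\alpha+\eps)e^{-8\eps}\le(1-\alpha+\eps)(1-4\eps)<1-\alpha-\eps .
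\]
So the path of a certificate must spell more than $M/2$ of the hidden words.

Draw the hidden words uniformly and independently, and suppose the algorithm makes at most $Q$ calls. Fix a stage $h$, the other hidden words, and all other randomness. Simulate the algorithm for up to $Q$ calls, with test $h$ changed to give loss $1$ on every word. The simulation submits at most $Q$ words to this test and outputs at most one word for stage $h$. Unless $z_h$ is one of these words, the real execution is identical and misses $z_h$.

The expected number of correctly spelled words is thus at most $M(Q+1)\Delta^{-jb}$. By Markov's inequality, the success probability is at most $2(Q+1)\Delta^{-jb}$. It follows that $Q\ge\Delta^{jb}/4-1$.
\end{proof}

\subsection{Running time for the conditional value-at-risk}
\begin{proof}[Proof of Theorem~\ref{cvarlow}]
Let $H$ be a loopless multigraph with at least one edge. List each of its edges in both orientations, obtaining pairs $(a_1,a'_1),\dots,(a_k,a'_k)$. Put $r=1-\alpha/(4k)$ and $\lambda_i=r^{-2(k-i)-1}$. Since $r^{2k}\ge1-\alpha/2$, we have $\lambda_i\le2$. Let $J_1,\dots,J_k$ be consecutive intervals of these lengths, closed on the left and open on the right, starting at $0$.

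The agent graph is a chain with one pair of parallel edges $(v,0),(v,1)$ for each vertex $v$ of $H$. For $z\in\{0,1\}$ define
\[
n_{v,z}(i)=\big|\{i'>i:v\in\{a_{i'},a'_{i'}\}\}\big|+z\,\mathbf 1[v=a_i]+(1-z)\,\mathbf 1[v=a'_i].
\]
This is nonincreasing in $i$. We may therefore give edge $(v,z)$ the CDF that equals $0$ on the negative axis, $r^{n_{v,z}(i)}$ on $J_i$, and $1$ after $J_k$. The instance has polynomial bit length.

Paths correspond to assignments $\sigma\in\{0,1\}^{V(H)}$. On $J_i$, the CDF of the path $\sigma$ is
\[
r^{2(k-i)+1+\sigma(a_i)-\sigma(a'_i)}\ge1-\alpha/2 .
\]
So the integrand in \eqref{eq:layer} is at most $1/2$, and $\CVaR_\alpha[L_\sigma]\le k$. The two orientations of an edge contribute $r+1/r$ to $\sum_ir^{\sigma(a_i)-\sigma(a'_i)}$ if the edge is cut, and $2$ otherwise. Consequently
\[
\CVaR_\alpha[L_\sigma]=\frac1\alpha\sum_{i=1}^k\big(\lambda_i-r^{\sigma(a_i)-\sigma(a'_i)}\big)=\frac{\sum_i\lambda_i-k}\alpha-\frac{\alpha}{16k^2r}\,\mathrm{cut}(\sigma).
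\]
A $(1+\eps)$-optimal path thus yields a cut within $16\eps k^3/\alpha$ of the maximum. Taking $\eps=\alpha/(32k^3)$ solves Max-Cut exactly, which proves the first claim.

For the second claim we use the usual reduction through not-all-equal (NAE) constraints (cf.\ \cite{PY}). Take a Gap-ETH formula with $M\le C_0n$ clauses. Replace each clause $x_1\vee x_2\vee x_3$ by $\mathrm{NAE}(x_1,x_2,y)$ and $\mathrm{NAE}(\neg y,x_3,y_0)$, where $y$ is a fresh variable and $y_0$ is common to all clauses. By symmetry we may take $y_0$ to be false. Some value of $y$ then satisfies both constraints exactly when the clause is true.

Let $H$ have one vertex per literal and one triangle per constraint, with loops discarded. A triangle contributes $2$ to a cut if its constraint holds, and $0$ otherwise. Join the two literals of each variable by two parallel edges per occurrence of that variable. Separating the two literals never decreases a cut, so some maximum cut separates all such pairs.

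Let $Z$ be the number of joining edges plus $4M$. The maximum cut equals $Z$ if the formula is satisfiable, and is at most $Z-2\gamma M$ in the other case. Also $k\le36M$. With $\eps=\gamma\alpha/(576k^2)$, the error in the cut is at most $\gamma k/36\le\gamma M$, so the two cases are distinguished. Finally,
\[
\sqrt{\alpha/\eps}=24k/\sqrt\gamma\le864\,C_0n/\sqrt\gamma .
\]
For a small enough $c$, independent of $\alpha$, a running time of $2^{c\sqrt{\alpha/\eps}}I^{O(1)}$ would contradict Gap-ETH.
\end{proof}

\end{document}
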